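# Bugs Grow, Features Transfer: Sharp Transfer Laws for Bayesian and Linear Max-Margin Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial examples have been attributed both to features of the data distribution and to accidents of the training sample. We bound the part due to the sample, which is the part that fails to transfer to an independently trained model. If root-mean-square sensitivity grows with the sample size $n$ at local exponent $a$, this part is at most a fraction $2a$. The bound holds for the Bayesian (posterior mean) learner of any architecture, on average over tasks drawn from its prior. With the inverse margin in place of sensitivity, it holds for the linear max-margin classifier on every separable distribution with integrable log-margin. The constant $2$ is optimal.

For Bayesian learners we also treat arbitrary attacks in arbitrary finite threat models. For every model class, we determine up to a factor of $8$ the worst-case loss in transferring an attack. Towards a model with more data, it is the Rademacher complexity of the class on the perturbation set. Between models with equal data, averaged over doubling sample sizes, it is the sequential Rademacher complexity.

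## 1 Introduction

Adversarial examples built for one classifier often fool another that was trained on different data [SZS+14, PMG16]. Ilyas et al. [IST+19] explained this through *non-robust features*: predictive patterns that belong to the distribution, so that independent models pick up the same ones. An older account blames overfitting to the sample [TG16]. Experiments find support for both views [Nak19, CKL+26].

The theory behind the feature view concerns particular distributions or architectures. It leaves open how much of a learner's vulnerability *must* come from the distribution. Accuracy does not decide this. We will see a max-margin classifier with zero test error whose adversarial perturbations have almost no effect on an independent copy.

In this work, we show that a different quantity does control the answer for two basic learners:

> *For Bayesian and linear max-margin learners, sample-specific vulnerability can dominate only while total vulnerability is growing like the square root of the sample size, or faster.*

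These learners do not undo their sensitivities when given more data. So if separate samples create separate sensitivities, the model trained on their union has all of them, and its vulnerability must grow. Our results make this precise in two ways.

1. **A growth law (Section 3).** The share of vulnerability that does not transfer is at most twice the growth exponent of vulnerability. For Bayesian learners, this holds for gradient attacks and for randomly drawn adversarial examples, on average over tasks from the prior. For linear max-margin classifiers, it holds for the worst-case $\ell_2$ attack on each fixed separable distribution. In a Gaussian model it is an identity.

2. **A characterization for arbitrary attacks (Section 4).** For Bayesian learners, we bound the transfer loss of every attack, including attacks designed not to transfer. The bounds depend only on the complexity of the model class *near one input*. For every class, they are tight up to a factor of $8$ in the worst case over priors.

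None of these results assumes that learning has converged. They do not establish the growth law for deep networks trained by SGD on a fixed dataset. Such a learner is covered only by Corollary 4, which requires nearly optimal accuracy and attacks that stay within the input distribution.

## 2 The Features-and-Bugs Model

**Setup.** A *task* $\theta$, drawn from a prior, specifies a distribution $\mathcal D_\theta$ of labeled examples. A single fixed distribution is the case of a one-point prior. Given $\theta$, we draw two independent i.i.d. samples $S$ and $S'$, both of size $n$ unless stated otherwise. A learner turns a sample into a score $f_S:\mathcal X\to\mathbb R$, whose sign is its prediction. We call $f_S$ the *source* and $f_{S'}$ the *target*.

An attack at an input $x$ chooses a perturbed input $x'$ and a direction $t\in\{\pm1\}$. Its *gain* against a score $f$ is
$$G_f(x',t)=t\,\big(f(x')-f(x)\big).$$
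For scores in $[-1,1]$, a gain above $1$ means that the prediction has flipped.

**Features and bugs.** Write $f_S=\bar f+(f_S-\bar f)$, where $\bar f=\mathbb E[f_S\mid\theta]$.

- The **feature** $\bar f$ does not depend on the sample. Usefulness $\mathbb E[y f(x)]$ is linear in $f$, so $\bar f$ carries all of the model's expected usefulness.
- The **bug** $f_S-\bar f$ is sampling noise, and its expected usefulness is zero.

An attack computed from $S$ has the same expected gain against the target as against $\bar f$. Transfer therefore measures exactly how much the attack acts on the feature.

**Bug share and growth exponent.** We describe a model's sensitivity by a vector $g_S$ in a Hilbert space, such as its input gradient. Put
$$Q_n=\mathbb E\|g_S\|^2,\qquad 
\beta_n=\frac{\mathbb E\,\|g_S-\mathbb E[g_S\mid\theta]\|^2}{Q_n}
=1-\frac{\mathbb E\langle g_S,g_{S'}\rangle}{Q_n}.$$
We call $\beta_n\in[0,1]$ the *bug share*. For a measure of vulnerability $v_n$, the *growth exponent* is
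$$a_n=n\log(v_n/v_{n-1}).$$
If $v_n=Cn^a$, then $a_n\to a$.

**Bayesian training.** Here each task comes with an integrable score $f_\theta$, and the learner outputs
$$f_S=\mathbb E[f_\theta\mid S].$$
The prior is arbitrary; for example, $f_\theta$ may be a neural network with random weights. Suppose all tasks share one input distribution and $f_\theta(x)=\mathbb E_\theta[y\mid x]$. Then this learner minimizes both the expected squared error and the expected classification error. It is thus the ideal form of training for accuracy alone.

**Max-margin training.** For a sample separable by a hyperplane through the origin, let
$$\gamma_S=\max_{\|u\|=1}\ \min_{(x,y)\in S}y\langle u,x\rangle,$$
and let $u_S$ be the maximizer. The score is $f_S(x)=\langle u_S,x\rangle$. Gradient descent on the logistic loss converges to this direction [SHN+18].

**Remark.** Our bugs are finite-sample effects. An artifact of the architecture that recurs for every sample counts as part of $\bar f$. Some condition on the learner is also necessary. A learner that outputs the direction of its first input, on symmetric noise, has constant sensitivity and bug share $1$.

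## 3 Bounding Bugs by the Growth of Vulnerability

All proofs are in Appendix B.

### 3.1 Bayesian learners of any architecture

Fix a measure $\mu$ that does not depend on the task. We consider two sensitivity vectors.

- **Gradients.** Here $\mu$ is a measure on test inputs and $g_S=\nabla f_S\in L^2(\mu;\mathbb R^d)$. We assume that $\nabla f_S=\mathbb E[\nabla f_\theta\mid S]$.
- **Adversarial examples.** Here $\mu$ is a measure on candidate attacks $(x,x',t)$, and $g_S=(G_{f_S}(x',t)-c)_+\in L^2(\mu)$ for a fixed threshold $c\ge0$. No smoothness is needed, and the threat model is arbitrary.

**Theorem 1 (Growth law).** *Consider the Bayesian learner with either sensitivity vector. Assume that the corresponding vector of $f_\theta$ has finite second moment and that $Q_n>0$. Then for all $0\le m<n$ we have $Q_m\le Q_n$ and*
$$\beta_n\ \le\ \frac{1-Q_m/Q_n}{1-m/n}.\tag{1}$$
*In particular, with $v_n=\sqrt{Q_n}$,*
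$$\boxed{\ \beta_n\le 2a_n.\ }$$
*For the second sensitivity vector, the weighted fraction of the source's adversarial examples that fail on the target satisfies*
$$\frac{\mathbb E\int g_S^2\,\mathbf 1\{G_{f_{S'}}\le c\}\,d\mu}{\mathbb E\int g_S^2\,d\mu}\ \le\ \beta_n.\tag{2}$$

For example, if halving the data lowers the mean squared gradient by $10\%$, the bug share is at most $20\%$.

The gradient version also controls finite steps. Suppose every $f_\theta$ has a $\kappa$-Lipschitz gradient and $\mu$ is a probability measure. By Taylor's theorem, the perturbation $\eta\nabla f_S(x)$ raises the source's score by at most $\eta Q_n(1+\kappa\eta/2)$ on average. It raises the target's score by at least $\eta Q_n(1-2a_n-\kappa\eta/2)$.

The terms $a_n/n$ telescope, so fast growth cannot last. For deep networks this gives a bound with no assumption on $a_n$.

**Corollary 1 (Deep networks).** *Let $f_\theta$ be a bias-free, fully connected ReLU network on $\mathbb R^d$ with a scalar linear output. Let its weights be independent centered Gaussians, with one variance per layer. The depth, the widths and the distributions $\mathcal D_\theta$ are arbitrary. Fix $x\ne0$, and suppose that the Bayesian learner with $n_0$ examples explains a fraction $r=\mathbb E f_S(x)^2/\mathbb E f_\theta(x)^2>0$ of the score. Then the bug shares of its gradient at $x$ satisfy*
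$$\sum_{n>n_0}\frac{\beta_n}{n}\ \le\ \log\frac dr .$$

Thus, averaged with weights $1/n$ over $n_0<n\le N$, the bug share is at most $\log(d/r)/\log\frac{N+1}{n_0+1}$. The number of parameters does not appear.

Symmetry lets us remove the average over tasks. Call a learner *$\Gamma$-equivariant* if $f_{RS}(Rx)=f_S(x)$ for all $R\in\Gamma$, where $RS$ denotes the sample with transformed inputs.

**Corollary 2 (One fixed task).** *Let the input distribution $P$ be invariant under a closed subgroup $\Gamma\subseteq O(d)$. Let $\mathbb E[y\mid x]$ be given by a differentiable Lipschitz function $f_*:\mathbb R^d\to[-1,1]$. There is a $\Gamma$-equivariant learner that has the least expected squared error on this task among all such learners. Its gradients obey (1), with $\mu=P$ and all expectations taken on this one task.*

### 3.2 Standard linear training on any separable distribution

For the max-margin learner, the worst-case $\ell_2$ perturbation of $(x,y)$ with budget $\varepsilon$ is $-\varepsilon y u_S$. It lowers the source's signed score by $\varepsilon$ and the target's by $\varepsilon\langle u_S,u_{S'}\rangle$. With $g_S=u_S$, the bug share is therefore exactly the expected fraction of the attack that is lost in transfer. We measure vulnerability by the inverse margin,
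$$v_n=\exp(-\mathbb E\log\gamma_S).$$

**Theorem 2 (Distribution-free growth law).** *Fix a distribution whose samples are almost surely separable through the origin, with $\mathbb E|\log\gamma_S|<\infty$ for each sample size. For every $n\ge2$,*
$$\mathbb E\langle u_S,u_{S'}\rangle\ \ge\ 1-2a_n .$$
*With probability at least $1-4a_n$, the source's perturbation with budget $2\varepsilon$ harms the target at least as much as any perturbation with budget $\varepsilon$. This holds simultaneously for all inputs and all $\varepsilon$.*

*Conversely, for every $n\ge2$ and $b\in(0,1)$ there is a sequence of distributions on which the learner has zero test error, $\beta_n\to b$, and $\lim 2a_n\le \frac{n}{n-1}\,b$.*

A margin that decays more slowly than $n^{-1/2}$ therefore forces transfer, and the exponent $1/2$ cannot be raised. This is also the rate at which the classical generalization bound of order $1/(n\gamma^2)$ stops improving.

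### 3.3 The law is an identity for Gaussian tasks

Consider the data model of [IST+19], in which $y$ is uniform and $x\sim\mathcal N(y\theta,\Sigma)$. Let $\Sigma$ be known and let $\theta\sim\mathcal N(0,\Lambda)$, with $\Lambda$ and $\Sigma$ positive definite. Take scores $f_\theta=\langle\theta,\phi(\cdot)\rangle$ for any continuous map $\phi$. The choice $\phi(x)=2\Sigma^{-1}x$ gives the log-odds. The sample matters only through its mean $\frac1n\sum y_ix_i\sim\mathcal N(\theta,\Sigma/n)$, so we may treat $n$ as a real parameter.

**Theorem 3 (Exact law).** *Fix an input and any compact perturbation set. In this model, let $V(n)$ be the expected gain of the worst-case attack on the Bayesian source, and let $T(n)$ be its expected gain against the target. Then*
$$T(n)=V(n)-2\,\frac{dV}{d\log n}.$$

In this model growth also forces bugs. Whenever the exponent of $V$ lies strictly between $0$ and $1/2$, both kinds of vulnerability are present, and the exponent gives their proportions.

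## 4 A Characterization of Transfer for Arbitrary Attacks

We now return to the Bayesian learner with a general prior, and allow the attacker to do anything.

**Setup.** Fix an input $x$ and a finite perturbation set $\Delta\ni x$, such as all digital images within distance $\varepsilon$. The size of $\Delta$ will not enter any bound. An *attack* $A$ maps the source sample to a pair in $\Delta\times\{\pm1\}$. Its *transfer gap* is
$$\operatorname{gap}(A;n,N)=\mathbb E\,G_{f_S}(A(S))-\mathbb E\,G_{f_{S'}}(A(S)),\qquad |S|=n,\ |S'|=N.$$
Upper bounds extend to randomized attacks and independent random test inputs by averaging. For scores in $[-1,1]$, Markov's inequality turns the gap into a success rate. If the source gain averages $2-\eta$, then the target's prediction flips with probability at least $1-\eta-\operatorname{gap}$.

Let $\mathcal F\subset\mathbb R^\Delta$ be a compact class of functions vanishing at $x$. A prior is *supported on* $\mathcal F$ if $f_\theta(\cdot)-f_\theta(x)\in\mathcal F$ for every task. With independent uniform signs $\sigma_j$, define
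$$\mathfrak R_M=\max_{x_1,\dots,x_M\in\Delta}\ \mathbb E\max_{h\in\mathcal F}\frac1M\sum_{j=1}^M\sigma_jh(x_j).$$
The *sequential* complexity $\mathfrak R_M^{\rm seq}$ is defined in the same way, except that $x_j$ may depend on $\sigma_1,\dots,\sigma_{j-1}$. Standard estimates [BM02, RST15] bound both as follows.

| Scores | Perturbations | Bound |
|---|---|---|
| Affine, gradient of $\ell_2$ norm at most $L$ | $\ell_2$, radius $\varepsilon$ | $L\varepsilon/\sqrt M$ |
| Affine, gradient of $\ell_1$ norm at most $L$ | $\ell_\infty$, radius $\varepsilon$ | $L\varepsilon\sqrt{2\log(2d)/M}$ |
| Any architecture with $b$ bits of weights and values in $[-1,1]$ | Any | $O(\sqrt{b/M})$ |

**(1) Transfer to a model with more data.** A fixed multiple of the source's data is enough to make every attack transfer.

**Theorem 4 (Larger targets).** *For every prior supported on $\mathcal F$, every attack, and all $N\ge Mn$,*
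$$\operatorname{gap}(A;n,N)\le2\,\mathfrak R_M .$$
*Conversely, for every $\mathcal F$ and $M\ge2$, some prior supported on $\mathcal F$ and some attack have $\operatorname{gap}(A;1,M)\ge\mathfrak R_M/4$.*

This lets us compare black-box attacks with the true worst case. Let $V_n=\mathbb E\max_{x',t}G_{f_S}(x',t)$ be the white-box vulnerability.

**Corollary 3 (Black-box attacks are usually near-optimal).** *Let the prior be supported on $\mathcal F$, with scores in $[-1,1]$. Let $M=2^k$ and $\alpha>0$. For all but at most $2k/\alpha$ powers of two $n$, an attacker with an independent sample of size $n$ achieves expected gain at least*
$$V_n-\alpha-2\,\mathfrak R_M$$
*against the target, without any access to it.*

For a network with $b$ bits of weights and a constant tolerance, there are $O(\log b)$ exceptional scales. Appendix B.5 shows that this order is necessary.

**(2) Transfer between models with equal data.** Corollary 3 provides *one* good attack. Whether *all* attacks transfer at equal sample sizes is governed by the complexity measure of online learning.

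**Theorem 5 (Equal sample sizes).** *Let $n_1,\dots,n_K$ be positive integers with $n_{j+1}\ge2n_j$. For every prior supported on $\mathcal F$ and all attacks $A_1,\dots,A_K$,*
$$\frac1K\sum_{j=1}^K\operatorname{gap}(A_j;n_j,n_j)\ \le\ 2\,\mathfrak R^{\rm seq}_K .$$
*Conversely, for every $\mathcal F$ and $K$, the supremum of the left side over such priors, sample sizes and attacks is at least $\mathfrak R_K^{\rm seq}/4$.*

If $\mathfrak R_K^{\rm seq}\le C/\sqrt K$ for all $K$, then an attack with transfer gap at least $\alpha$ exists at no more than $4C^2/\alpha^2$ powers of two. In both converses, all tasks share one input distribution.

**(3) Nearly optimal learners.** When the attacked inputs stay within the input distribution, accuracy alone carries the upper bounds over to other training methods.

**Corollary 4.** *Suppose all tasks share an input distribution $P$, that $f_\theta(x)=\mathbb E_\theta[y\mid x]$, and that the test input is drawn from $P$. Replace the source and target by any two learners whose expected squared errors are within $\xi$ of the Bayesian learner's at the same sample sizes. Suppose that, given the source's sample and coins, the attacked input has density at most $\rho$ with respect to $P$. Then the upper bounds of Theorems 4 and 5, averaged over the test input, hold with an additional term $2(1+\sqrt\rho)\sqrt\xi$.*

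**Discussion.** The proof of Theorem 4 shows why these attacks transfer. The target's sample contains $M$ disjoint samples of the source's size. An attack computed from any of them has the same expected gain against the target as against its own source. A model of low complexity cannot be vulnerable to those $M$ attacks and resist a fresh one drawn in the same way.

## 5 Related Work

The feature hypothesis and its connection to transfer are due to Ilyas et al. [IST+19]. The closest geometric result is that of Charles, Rosenberg and Papailiopoulos [CRP19], who find directions that are adversarial for all linear separators of one dataset. The inequality behind Theorem 2 is a quantitative form of their observation. What we add is a sharp comparison between *independent* samples.

Demontis et al. [DMP+19] identify gradient alignment and variability across training sets as factors in transfer. Our growth laws bound these quantities using the vulnerability curve alone. To our knowledge, these laws and the characterizations in Section 4 are new. Appendix A discusses other models and the origins of our tools.

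## 6 Conclusion

For Bayesian and linear max-margin learners, the share of vulnerability caused by the sample is at most twice the exponent at which vulnerability grows. For Bayesian learners, statistical and online complexity determine how badly an arbitrary attack can fail to transfer. In these settings the feature hypothesis has a quantitative form that is true, while accuracy by itself does not imply transfer.

Inequality (1) can be tested by training ensembles on two sample sizes. Whether SGD-trained networks satisfy it on natural data remains open.

## Appendix A: Relation to Other Models

**Boundary tilting.** The example in Theorem 2 is an instance of the overfitting mechanism of [TG16]. The theorem shows that this mechanism has a signature in max-margin learners: where it dominates, the margin decays at an exponent close to $1/2$ or higher.

**Learning from perturbations.** Kumano et al. [KKY24] give conditions under which wide two-layer networks generalize from mislabeled adversarial examples. That experiment trains the second model on attacked data. Both of our models are trained on clean data.

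**Bayesian networks and ensembles.** Carbone et al. [CWL+20] study the cancellation of gradients under posterior averaging, and Gubri et al. [GCP+22] use posterior samples to build transferable attacks. Yao et al. [YZTL24] use Rademacher complexity to study one attack fitted to many models. Theorem 4 instead concerns one model evaluated on many attacks.

**More data, more vulnerability.** Chen et al. [CMZK20] show in specific models that more data can widen the gap between standard and robust training. For Bayesian learners, the monotonicity of our vulnerability measures is just Jensen's inequality. Our concern is what the rate of increase implies.

**Tools.** Lemma 1 is a standard form of the Efron–Stein inequality [ES81]. Combining that inequality with the growth of posterior means is an idea familiar from coding theory, notably [RP24]. The symmetrization inequalities we use are stated in Appendix B.1.

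## Appendix B: Proofs

### B.1 Outline and tools

The growth laws combine Lemma 1 with the fact that a model's sensitivity is aligned with that of its subsample models. The results of Section 4 combine Lemma 2 with symmetrization.

**Lemma 1.** *Let $g=g(z_1,\dots,z_n)$ be a square-integrable, Hilbert-valued function of independent variables. Let $I$ be an independent uniform $m$-subset of $\{1,\dots,n\}$, with $m<n$. For any functions $h_I$,*
$$\Big(1-\frac mn\Big)\,\mathbb E\|g-\mathbb Eg\|^2\ \le\ \mathbb E\|g-h_I(z_I)\|^2 .$$

*Proof.* Write the orthogonal Hoeffding decomposition $g=\sum_Jg_J$, for which $\mathbb E[g\mid z_I]=\sum_{J\subseteq I}g_J$. Conditional expectation is the best approximation by a function of $z_I$. So the right side is at least
$$\sum_J\Pr(J\not\subseteq I)\,\mathbb E\|g_J\|^2 .$$
For nonempty $J$ we have $\Pr(J\subseteq I)\le m/n$, which gives the claim. ∎

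**Lemma 2.** *For the Bayesian learner, if $\omega\in\Delta\times\{\pm1\}$ is a function of a sample $S$, then $\mathbb E\,G_{f_S}(\omega)=\mathbb E\,G_{f_\theta}(\omega)$.*

*Proof.* Condition on $S$. Then $\omega$ is fixed, and $G_f(\omega)$ is linear in $f$. ∎

**Symmetrization.** Let $\omega_1,\dots,\omega_M$ be i.i.d. pairs with law $\nu$. The usual symmetrization inequality gives
$$\mathbb E\max_{h\in\mathcal F}\Big[\frac1M\sum_jG_h(\omega_j)-\int G_h\,d\nu\Big]\le2\,\mathfrak R_M .\tag{3}$$
Now let $\omega_1,\dots,\omega_K$ be adapted to a filtration $(\mathcal H_j)$, and let $\nu_j$ be the law of $\omega_j$ given $\mathcal H_{j-1}$. Sequential symmetrization [RST15] gives
$$\mathbb E\max_{h\in\mathcal F}\frac1K\sum_j\Big[G_h(\omega_j)-\int G_h\,d\nu_j\Big]\le2\,\mathfrak R^{\rm seq}_K .\tag{4}$$
In their standard form, these inequalities involve the complexity of the class $\{G_h\}$ on pairs $(x',t)$. It equals that of $\mathcal F$. Indeed, replacing $\sigma_j$ by $\sigma_jt_j$, where $t_j$ may depend on earlier signs, is a bijection on sign sequences of each length.

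### B.2 The Bayesian growth law

**Proof of Theorem 1.** Let $S_I$ be the subsample indexed by a fixed $m$-set $I$. We first show that
$$\mathbb E\langle g_S,g_{S_I}\rangle\ge Q_m.\tag{5}$$
For gradients, the tower property gives $\mathbb E[g_S\mid S_I]=g_{S_I}$, so (5) holds with equality. For adversarial examples, each coordinate of $g_S$ is a convex function of $f_S$. Jensen's inequality gives $\mathbb E[g_S\mid S_I]\ge g_{S_I}\ge0$ pointwise. Multiplying by $g_{S_I}$ and integrating proves (5). In both cases, Jensen's inequality also bounds $Q_n$ by the second moment of the vector of $f_\theta$, so all terms are finite.

By (5),
$$0\le\mathbb E\|g_S-g_{S_I}\|^2\le Q_n-Q_m .$$
Given $\theta$, the examples are independent. Applying Lemma 1 conditionally on $\theta$ and then averaging gives
$$\Big(1-\frac mn\Big)\beta_nQ_n\le Q_n-Q_m,$$
which is (1). With $m=n-1$, the inequality $1-1/s\le\log s$ yields $\beta_n\le n\log(Q_n/Q_{n-1})=2a_n$.

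For (2), note that $G_{f_{S'}}\le c$ exactly when $g_{S'}=0$. Pointwise,
$$g_S^2\,\mathbf 1\{g_{S'}=0\}+g_{S'}^2\,\mathbf 1\{g_S=0\}\le(g_S-g_{S'})^2 .$$
The two terms on the left have the same expected integral, and the right side has expected integral $2\beta_nQ_n$. ∎

**Tightness of (1).** Let inputs be uniform on $k$ points, whose labels are independent uniform signs fixed by the task. Add a clean point $x$ with known score $0$ and one point with known score $1$. Take $c=0$ and $t=1$. Let $\mu$ give mass $1$ to moving from $x$ to each of the $k$ points, and mass $w$ to moving to the known point.

With $p_n=1-(1-1/k)^n$, we have $Q_n=w+kp_n/2$ and $\beta_nQ_n=kp_n(1-p_n)/2$. As $k\to\infty$, both sides of (1) tend to $n/(2w+n)$, for every $m<n$. Tightness for gradients is shown in Appendix B.4.

**Proof of Corollary 1.** Let $h_l$ be the activations of layer $l$ at $x$, with $h_0=x$. For a direction $e$, set $e_0=e$ and $e_l=D_lW_le_{l-1}$, where $D_l$ is the diagonal indicator of $W_lh_{l-1}>0$.

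Almost surely, no preactivation is zero up to and including the first completely inactive layer. If there is such a layer, the network vanishes near $x$. So the network is differentiable at $x$, and $e_l$ is the derivative of $h_l$ along $e$.

Suppose layer $l$ has width $k_l$ and weight variance $s_l^2$. If $h_{l-1}\ne0$, the symmetry $w\mapsto-w$ of each row gives
$$\mathbb E\big[\|e_l\|^2\mid W_1,\dots,W_{l-1}\big]=\tfrac12k_ls_l^2\,\|e_{l-1}\|^2 .$$
If $h_{l-1}=0$, then $e_{l-1}=0$ and the identity still holds. Including the linear output layer, we obtain $\mathbb E\langle\nabla f_\theta(x),e\rangle^2=C\|e\|^2$ with $C$ independent of $e$. By homogeneity, $\langle\nabla f_\theta(x),x\rangle=f_\theta(x)$. Hence
$$\mathbb E\|\nabla f_\theta(x)\|^2=d\,\mathbb Ef_\theta(x)^2/\|x\|^2 .$$

The Lipschitz constant of $f_\theta$ is integrable, so $\nabla f_S(x)=\mathbb E[\nabla f_\theta(x)\mid S]$ by dominated convergence. The last display therefore bounds every $Q_N$ from above. Also $\langle\nabla f_S(x),x\rangle=f_S(x)$, so $Q_{n_0}\ge r\,\mathbb Ef_\theta(x)^2/\|x\|^2$. Theorem 1 now gives
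$$\sum_{n=n_0+1}^N\frac{\beta_n}n\le\log\frac{Q_N}{Q_{n_0}}\le\log\frac dr.\qquad∎$$

**Proof of Corollary 2.** Give the tasks $f_R(x)=f_*(R^{-1}x)$, for $R\in\Gamma$, the Haar prior. The posterior density is proportional to $\prod_i\big(1+y_if_*(R^{-1}x_i)\big)$, so the Bayesian learner is equivariant.

Since $P$ is invariant, any equivariant learner has the same risk on all these tasks. Its risk on the given task thus equals its average risk, which the Bayesian learner minimizes.

Finally, $\nabla f_{RS}(Rx)=R\nabla f_S(x)$. So the conditional expectations of $\|g_S\|^2$ and $\langle g_S,g_{S'}\rangle$ in $L^2(P;\mathbb R^d)$ are the same for every task, and Theorem 1 applies to each task separately. ∎

### B.3 The max-margin growth law

**Proof of Theorem 2.** Let $p_S$ be the point of least norm in the convex hull of $\{y_ix_i\}$. Every $q$ in the hull satisfies $\langle p_S,q\rangle\ge\|p_S\|^2$, and no unit vector has margin above $\|p_S\|$. Hence $p_S=\gamma_Su_S$.

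For a nonempty subsample $S_I$, the point $p_{S_I}$ lies in the hull for $S$. Therefore
$$\langle u_S,u_{S_I}\rangle\ge\frac{\gamma_S}{\gamma_{S_I}},\qquad\text{so}\qquad
\|u_S-u_{S_I}\|^2\le2\Big(1-\frac{\gamma_S}{\gamma_{S_I}}\Big)\le2\log\frac{\gamma_{S_I}}{\gamma_S}.$$
Lemma 1 with $m=n-1$ gives
$$1-\mathbb E\langle u_S,u_{S'}\rangle=\mathbb E\|u_S-\mathbb Eu_S\|^2\le2n\,\mathbb E\log\frac{\gamma_{S_I}}{\gamma_S}=2a_n .$$

By Markov's inequality, $\langle u_S,u_{S'}\rangle\ge1/2$ with probability at least $1-4a_n$. On this event, the perturbation $-2\varepsilon yu_S$ lowers the target's signed score by at least $\varepsilon$. No perturbation of norm $\varepsilon$ lowers it by more.

For the converse, choose $s>0$ with $b=1/(1+ns^2)$. Let $y$ be uniform and let $x=y(se_0+e_J)$, where $J$ is uniform on $\{1,\dots,k\}$ and $e_0,\dots,e_k$ are orthonormal. Every $p_S$ has nonnegative coordinates, and its $e_0$-coordinate is $s$. So the test error is zero.

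As $k\to\infty$, all indices in $S$ and $S'$ are distinct with probability tending to one. In that case,
$$p_S=se_0+\frac1n\sum_ie_{J_i},\qquad\gamma_S^2=s^2+\frac1n,\qquad\langle u_S,u_{S'}\rangle=1-b .$$
The margins always lie in $[s,\sqrt{1+s^2}]$, so the expectations converge too. Thus $\beta_n\to b$ and
$$2a_n\to n\log\frac{s^2+1/(n-1)}{s^2+1/n}=n\log\Big(1+\frac b{n-1}\Big)\le\frac{nb}{n-1}.\qquad∎$$

### B.4 The Gaussian identity

**Proof of Theorem 3.** Let $\bar z$ be the sample mean of the $y_ix_i$. The posterior mean of $\theta$ is $w=H\bar z$, where $H=\Lambda(\Lambda+\Sigma/n)^{-1}$. It is a centered Gaussian with positive definite covariance
$$C=\Lambda(\Lambda+\Sigma/n)^{-1}\Lambda .$$
Let a dot denote differentiation in $\log n$. Then
$$\dot C=H(\Sigma/n)H^\top=\operatorname{Cov}(w\mid\theta).\tag{6}$$
The target's posterior mean $w'$ is jointly Gaussian with $w$, with cross-covariance $H\Lambda H^\top=C-\dot C$. Therefore
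$$\mathbb E[w'\mid w]=w-\dot CC^{-1}w .$$

The worst-case gain is $\psi(w)=\max_{x',t}\,t\langle w,\phi(x')-\phi(x)\rangle$. This function is convex and Lipschitz, hence differentiable almost everywhere. Where it is differentiable, every maximizer satisfies $t(\phi(x')-\phi(x))=\nabla\psi(w)$. It follows that
$$T=\mathbb E\langle\nabla\psi(w),w'\rangle=V-\mathbb E\langle\nabla\psi(w),\dot CC^{-1}w\rangle .$$

Let the matrix $L$ solve $\dot L=\frac12\dot CC^{-1}L$, with $LL^\top=C$ at one value of $n$. Then $LL^\top$ and $C$ solve the same linear differential equation, so they agree for all $n$. Thus $V=\mathbb E\,\psi(L\zeta)$ for a standard Gaussian $\zeta$. Dominated convergence gives
$$\dot V=\tfrac12\,\mathbb E\langle\nabla\psi(w),\dot CC^{-1}w\rangle ,$$
and so $T=V-2\dot V$. ∎

For $\phi(x)=x$ the gradient is $w$, and (6) says that $\beta_n=\operatorname{tr}\dot C/\operatorname{tr}C=d\log Q_n/d\log n$. With $\Lambda=\lambda I$ and $\Sigma=I$, both $\beta_n$ and $2a_n$ tend to $1/(1+n\lambda)$ as $n\to\infty$ with $n\lambda$ fixed. So the constant $2$ in Theorem 1 is optimal for gradients as well.

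### B.5 Transfer to larger targets

**Proof of Theorem 4.** Take disjoint blocks $S_1,\dots,S_M$ of size $n$ inside $S'$, and put $\omega_j=A(S_j)$. Each $\omega_j$ is a function of $S_j$ and also of $S'$. Applying Lemma 2 to both samples gives
$$\mathbb E\,G_{f_{S'}}(\omega_j)=\mathbb E\,G_{f_\theta}(\omega_j)=\mathbb E\,G_{f_{S_j}}(\omega_j)=\mathbb E\,G_{f_S}(A(S)).$$
Given $\theta$, the $\omega_j$ are i.i.d. with some law $\nu_\theta$. The pair $A(S)$ has the same law and is conditionally independent of $S'$. Hence
$$\operatorname{gap}(A;n,N)=\mathbb E\Big[\frac1M\sum_jG_{f_{S'}}(\omega_j)-\int G_{f_{S'}}\,d\nu_\theta\Big].$$
The bracket is linear in $f_{S'}(\cdot)-f_{S'}(x)$, which lies in the convex hull of $\mathcal F$. It is therefore at most its maximum over $\mathcal F$. Applying (3) conditionally on $\theta$ proves the upper bound.

For the converse, let $x_1,\dots,x_M$ attain $\mathfrak R_M$. A task is a uniform sign vector $\sigma\in\{\pm1\}^M$. On $\Delta$, its score is a function $h_\sigma\in\mathcal F$ that maximizes $\sum_j\sigma_jh(x_j)$. Training inputs are uniform on $M$ points $b_1,\dots,b_M$ outside $\Delta$, and $b_j$ has label and score $\sigma_j$.

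On seeing the example $(b_j,\sigma_j)$, the attack plays $(x_j,\sigma_j)$. Put $c_j=\mathbb E[\sigma_jh_\sigma(x_j)]$. By Lemma 2, the source gain is $\frac1M\sum_jc_j=\mathfrak R_M$.

Now condition on the training inputs of both learners, which are independent of $\sigma$. If the target has seen $b_j$, its expected gain is $c_j$. Otherwise its score is independent of $\sigma_j$, and its expected gain is zero. The gap is therefore $(1-1/M)^M\,\mathfrak R_M\ge\mathfrak R_M/4$. ∎

**Proof of Corollary 3.** The maximum gain is convex in the score, so $V_n$ is nondecreasing by Jensen's inequality. Also $0\le V_n\le2$.

The attacker trains on $\lfloor n/M\rfloor$ of its examples and plays the worst-case attack on that model. By Theorem 4, its expected gain against the target is at least $V_{\lfloor n/M\rfloor}-2\mathfrak R_M$. Moreover, by telescoping,
$$\sum_{j\ge0}\big(V_{2^j}-V_{\lfloor2^{j-k}\rfloor}\big)\le k\Big(\sup_nV_n-V_0\Big)\le2k .$$
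The terms are nonnegative, so at most $2k/\alpha$ of them exceed $\alpha$. ∎

**The logarithm is necessary.** Let $\Delta$ consist of $x$, with score $0$, and $b$ other points whose scores are independent uniform signs. Training inputs are uniform on these $b$ points and are labeled by their scores.

Then $V_n=1$ for every $n\ge1$. The target sees any given point with probability at most $n/b$, so $|\bar f|\le n/b$ throughout $\Delta$. No black-box attack has expected gain above $n/b$. The loss is thus at least $1/2$ at each of the $\lfloor\log_2b\rfloor$ powers of two up to $b/2$.

### B.6 Transfer at equal sample sizes

**Proof of Theorem 5.** Draw one task and one infinite sequence of examples $z_1,z_2,\dots$ from it. At scale $j$, use
$$S'_j=(z_1,\dots,z_{n_j}),\qquad S_j=(z_{n_j+1},\dots,z_{2n_j}),\qquad\omega_j=A_j(S_j).$$
Let $\mathcal H_{j-1}$ be generated by $S'_j$ for $j\le K$, and let $\mathcal H_K$ be generated by $z_1,\dots,z_{2n_K}$. We do not include $\theta$ in this filtration. Since $2n_j\le n_{j+1}$, the pair $\omega_j$ is $\mathcal H_j$-measurable. Let $\nu_j$ be its law given $\mathcal H_{j-1}$.

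By Lemma 2, the source gain at scale $j$ is $\mathbb E\,G_{f_\theta}(\omega_j)$. For the target, both $f_{S'_j}$ and $\nu_j$ are functions of $S'_j$. Conditioning on $S'_j$ twice gives
$$\mathbb E\,G_{f_{S'_j}}(\omega_j)=\mathbb E\int G_{f_{S'_j}}\,d\nu_j=\mathbb E\int G_{f_\theta}\,d\nu_j .$$
Consequently,
$$\sum_j\operatorname{gap}(A_j;n_j,n_j)=\mathbb E\sum_j\Big[G_{f_\theta}(\omega_j)-\int G_{f_\theta}\,d\nu_j\Big].$$
The same function $f_\theta$ now appears at every scale. Bounding the sum by its maximum over $\mathcal F$ and applying (4) proves the upper bound.

For the converse, let the points $x_j(\sigma_1,\dots,\sigma_{j-1})$ attain $\mathfrak R_K^{\rm seq}$. A task is a uniform $\sigma\in\{\pm1\}^K$. Its score on $\Delta$ is a function $h_\sigma\in\mathcal F$ that maximizes $\sum_j\sigma_jh(x_j)$. With $c_j=\mathbb E[\sigma_jh_\sigma(x_j)]$, we have $\frac1K\sum_jc_j=\mathfrak R_K^{\rm seq}$.

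Let $R$ be a large power of two and put $n_j=R^j$. The training inputs are points $b_0,\dots,b_K$ outside $\Delta$. For $j\ge1$, the point $b_j$ has probability $1-2^{-1/n_j}$ and label $\sigma_j$. The point $b_0$ has the remaining probability and label $+1$.

A sample of size $n_j$ contains $b_j$ with probability exactly $1/2$. As $R\to\infty$, with probability tending to one it contains all of $b_1,\dots,b_{j-1}$ and none of $b_{j+1},\dots,b_K$.

The attack $A_j$ plays $(x_j,\sigma_j)$ if it has seen $b_1,\dots,b_j$. Otherwise it leaves $x$ unchanged. Its source gain tends to $c_j/2$.

Suppose the attack is played. If the target has seen $b_1,\dots,b_j$, its expected gain is $c_j$. If it has seen none of $b_j,\dots,b_K$, then both its score and $x_j$ are independent of $\sigma_j$, so its expected gain is zero. Each case has limiting probability $1/2$, and all gains are bounded. The target gain therefore tends to $c_j/4$, and the average gap tends to $\mathfrak R_K^{\rm seq}/4$. ∎

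### B.7 Nearly optimal learners

**Proof of Corollary 4.** The Bayesian score is the conditional mean of the test label. So for any learner $\hat f$, the excess squared error equals $\mathbb E(\hat f_S(x)-f_S(x))^2$, and this is at most $\xi$.

Given both samples and all coins, the clean input has law $P$ and the attacked input has density at most $\rho$. By Cauchy–Schwarz, for the source and for the target,
$$\mathbb E|\hat f(x)-f(x)|\le\sqrt\xi,\qquad\mathbb E|\hat f(x')-f(x')|\le\sqrt{\rho\xi},$$
where $f$ is the Bayesian score on the same sample. Each of the two expected gains thus differs from its Bayesian counterpart by at most $(1+\sqrt\rho)\sqrt\xi$.

An attack on $\hat f_S$ is a randomized function of $S$, so Theorems 4 and 5 apply to the Bayesian gains. ∎
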